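# A SHORT PROOF OF THE WANG–BERTSEKAS THEOREM ON SIMULATION-BASED PROXIMAL ITERATIONS FOR SINGULAR LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

We study the proximal iteration with quadratic regularization for a consistent, possibly singular, system $Ax=b$, when step $k$ has access only to simulation-based estimates $A_k$ and $b_k$. Wang and Bertsekas proved that the residuals $Ax_k-b$ and $A_kx_k-b_k$ converge to zero with probability 1 if the $2p$th moments of the simulation errors are $O(k^{-p})$ for some $p>2$. We give a short proof of this theorem. Probability is used only to show that the errors are $o(k^{-1/4})$. The rest is one elementary inequality, applied first at a fixed solution and then at the solution nearest to the current iterate. The argument extends to every $p>1$, and to time-varying weight matrices that are uniformly bounded and uniformly positive definite. Examples show that $A_kx_k-b_k$ need not converge to zero when $p=1$, or when the weights are not uniformly positive definite.

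*AMS subject classifications:* Primary 15A06; secondary 65C05, 65F10.

*Keywords and phrases:* Singular system, simulation, proximal method, regularization, almost sure convergence.

## 1. Introduction

We are concerned with a linear system

$$Ax=b,$$

whose $n\times n$ real matrix $A$ may be singular, and whose solution set $X^*$ is assumed nonempty. The data are available only through random estimates $A_k$ and $b_k$, $k=0,1,\ldots$. Given a symmetric positive definite matrix $\Sigma$ and a scalar $\beta>0$, the proximal iteration with quadratic regularization is

$$x_{k+1}=x_k-G_k(A_kx_k-b_k),\qquad G_k=(A_k'\Sigma^{-1}A_k+\beta I)^{-1}A_k'\Sigma^{-1}. \tag{1}$$

For singular $A$, simulation errors can accumulate along the nullspace, and $\{x_k\}$ may diverge. General iterative methods can be stabilized against this effect [WB14]. The main result of Wang and Bertsekas [WB13, Prop. 9] is that the residuals of (1) converge to zero with no stabilization, under a moment condition on the errors.

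Their proof, the only one we know of, has four parts. A singular value decomposition gives a one-step bound on the iterates. This is turned into a logarithmic bound on their moments. A change of coordinates and a singular value estimate show that the limiting iteration matrix is a contraction on the orthogonal complement of the nullspace. Finally, the Cauchy–Schwarz and Markov inequalities and the Borel–Cantelli lemma control the product $(A_k-A)x_k$.

In this paper, we keep their plan of proving slow growth and then contraction, but obtain both from the same inequality. It is their one-step bound with one more nonnegative term retained, and it follows by expanding a quadratic around its minimum. The extra term supplies the contraction, so we need neither a change of coordinates nor any analysis of the matrices $G_k$. We also work on a single sample path, so no moments of the iterates are needed.

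The ingredients are known. The inequality is a quadratic form of the three-point inequality for proximal steps (see Chen and Teboulle [CT93]). For a single equation per step, it is the energy bound for the normalized LMS filter (see Hassibi, Sayed, and Kailath [HSK96]). Comparison with the nearest solution is a standard device for proximal methods, used for example by Luque [Luq84]. Closest to our argument is the work of Asi and Duchi [AD19, Section 3], who apply a one-step bound both at a fixed solution and at the nearest one. Their convergence analysis there assumes independent samples, square-summable stepsizes, and a noise bound that is uniform over the solution set. In (1) the stepsize is constant, the errors may be dependent, and the error at a solution $z$ can grow with $\|z\|$. No result of these papers is assumed below.

Section 2 contains the complete proof of the theorem. Section 3 weakens the moment condition, allows time-varying weights, and recovers the extraction result [WB13, Prop. 10]. Section 4 shows the limits of these extensions. We do not discuss the nullspace-consistent iterations of [WB13, Section 3].

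Our notation is as follows. A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $\preceq$ is the positive semidefinite order. We write $\mathbf N(A)$ for the nullspace of $A$, $x^*$ for the solution of minimum norm, and $d(x)$ for the distance from $x$ to $X^*$. Constants in $O(\cdot)$ may depend on the sample path and on $x_0$.

We use two elementary facts. First, there is a scalar $\sigma>0$ such that

$$\sigma\, d(x)\le\|Ax-b\|\le\|A\|\,d(x),\qquad \forall\ x\in\Re^n. \tag{2}$$

Indeed, if $z$ is the solution nearest to $x$, then $Ax-b=A(x-z)$ and $x-z\perp\mathbf N(A)$. So we may take $\sigma$ to be the minimum of $\|Av\|$ over unit vectors $v\perp \mathbf N(A)$, or $\sigma=1$ if $A=0$. Second, if $a_k\ge0$ and $a_{k+1}\le qa_k+\eta_k$, where $0\le q<1$ and $\eta_k\to0$, then $a_k\to0$. This is because iterating from any index $j$ gives $\limsup_k a_k\le\sup_{t\ge j}|\eta_t|/(1-q)$.

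## 2. Convergence of residuals

We measure the simulation error by

$$\epsilon_k=\|A_k-A\|+\|b_k-b\|,$$

so that

$$\big\|(A_kx-b_k)-(Ax-b)\big\|\le\epsilon_k(1+\|x\|),\qquad\forall\ x\in\Re^n. \tag{3}$$

**Assumption 1.** *For some $p>2$,*

$$\limsup_{k\to\infty}\,k^p\,\mathbf E\{\epsilon_k^{2p}\}<\infty. \tag{4}$$

Assumption 5 of [WB13] imposes this bound on the Euclidean norm of the whole array $(A_k-A,\,b_k-b,\,G_k-G)$, where $G=\lim_k G_k$, and therefore implies Assumption 1. Their further hypothesis of almost sure convergence of the estimates is not needed. Thus the next proposition contains [WB13, Prop. 9] in full.

**Proposition 1 (Convergence of Residuals).** *Let Assumption 1 hold. Then with probability 1, for every $x_0$, iteration (1) satisfies*

$$Ax_k-b\to0,\qquad A_kx_k-b_k\to0.$$

The proof compares the iterates with a solution $z$ in two ways. Keeping $z$ fixed shows that $x_k$ grows too slowly to offset the decay of $\epsilon_k$. Letting $z$ follow $x_k$ then shows that $d(x_k)$ contracts, up to a vanishing error. Both comparisons use the following lemma, in which $W=(\beta\Sigma)^{-1}$, and $m,M>0$ are scalars with $mI\preceq W\preceq MI$.

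**Lemma 1.** *For all $k$ and all $z\in\Re^n$,*

$$\|x_{k+1}-z\|^2+m\|A_k(x_{k+1}-z)\|^2\le\|x_k-z\|^2+M\|A_kz-b_k\|^2. \tag{5}$$

*Proof.* Equation (1) says that the gradient of the quadratic

$$f(x)=\|x-x_k\|^2+(A_kx-b_k)'W(A_kx-b_k)$$

vanishes at $x_{k+1}$. Hence, with $v=x_{k+1}-z$,

$$f(z)=f(x_{k+1})+\|v\|^2+(A_kv)'W(A_kv).$$

Now use $f(x_{k+1})\ge0$ and the two bounds on $W$. □

**Proof of Proposition 1.**

*Step 1: The errors.* By (4), for $k_0$ large enough there is a constant $C$ such that

$$\mathbf E\Big\{\sum_{k\ge k_0}(k^{1/4}\epsilon_k)^{2p}\Big\}\le C\sum_{k\ge k_0}k^{-p/2}<\infty.$$

So the series inside the expectation converges with probability 1, and its terms tend to zero. Fix a sample path on which this happens, and let

$$R_k=\Big(1+\sum_{t=0}^k\epsilon_t^2\Big)^{1/2}.$$

Then $\epsilon_k=o(k^{-1/4})$, hence $R_k=O(k^{1/4})$, and

$$\epsilon_kR_k\to0. \tag{6}$$

*Step 2: A fixed solution.* Take $z=x^*$ in (5), drop the second term on the left, and sum. By (3),

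$$\|x_{k+1}-x^*\|^2\le\|x_0-x^*\|^2+M(1+\|x^*\|)^2\sum_{t=0}^k\epsilon_t^2.$$

Since $R_k$ is nondecreasing, both $x_k$ and $x_{k+1}$ are $O(R_k)$.

*Step 3: The nearest solution.* Let $z_k$ be the projection of $x_k$ on $X^*$, and let $v_k=x_{k+1}-z_k$. Since $\|z_k-x^*\|\le\|x_k-x^*\|$, both $z_k$ and $v_k$ are $O(R_k)$. By (3) and (6),

$$A_kz_k-b_k\to0,\qquad (A_k-A)v_k\to0.$$

Take $z=z_k$ in (5), and use $\|A_kv_k\|^2\ge\frac12\|Av_k\|^2-\|(A_k-A)v_k\|^2$, to obtain

$$\|v_k\|^2+\frac m2\|Av_k\|^2\le d(x_k)^2+o(1).$$

Because $z_k$ is a solution, we have $\|v_k\|\ge d(x_{k+1})$ and, by (2), $\|Av_k\|=\|Ax_{k+1}-b\|\ge\sigma d(x_{k+1})$. Therefore

$$\Big(1+\frac{m\sigma^2}2\Big)\,d(x_{k+1})^2\le d(x_k)^2+o(1),$$

and so $d(x_k)\to0$. Now (2) gives $Ax_k-b\to0$. Since $\epsilon_k(1+\|x_k\|)=O(\epsilon_kR_k)\to0$, Eq. (3) gives $A_kx_k-b_k\to0$. □

## 3. Extensions

Steps 2 and 3 use nothing about the simulation except (6), and nothing about the weight matrix except the bounds $m$ and $M$. This yields a stronger result at little cost.

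**Proposition 2 (Weaker Moments and Time-Varying Weights).** *Replace $\Sigma$ in (1) by symmetric, possibly random, matrices $\Sigma_k$ such that*

$$\delta_1I\preceq\Sigma_k\preceq\delta_2I,\qquad\forall\ k, \tag{7}$$

*where $\delta_1,\delta_2>0$. On every sample path satisfying (6), and for every $x_0$, we have $x_k=O(R_k)$, $d(x_k)\to0$, $Ax_k-b\to0$, and $A_kx_k-b_k\to0$. Moreover, (6) holds with probability 1 if (4) holds for some $p>1$.*

*Proof.* Lemma 1 concerns a single step, so it holds for every $k$ with $m=1/(\beta\delta_2)$ and $M=1/(\beta\delta_1)$. Steps 2 and 3 then apply unchanged and prove the first assertion.

For the second, fix $a$ with $0<a<(p-1)/(2p)$. By (4) and Jensen's inequality,

$$\mathbf E\{(k^a\epsilon_k)^{2p}\}=O(k^{2pa-p}),\qquad \mathbf E\{k^{-2a}\epsilon_k^2\}=O(k^{-1-2a}).$$

Both bounds are summable. As in Step 1, it follows that with probability 1 we have $\epsilon_k=o(k^{-a})$ and $S=\sum_{t\ge1}t^{-2a}\epsilon_t^2<\infty$. Then $R_k^2\le1+\epsilon_0^2+k^{2a}S$, so $R_k=O(k^a)$ and (6) holds. □

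We next extract a convergent sequence from the iterates, as is done for $p>2$ in [WB13, Prop. 10]. Let $\Pi$ be the matrix of orthogonal projection on $\mathbf N(A)^\perp$.

**Proposition 3 (Convergence of Extracted Iterates).** *Let $\{x_k\}$ be generated by (1) with weights satisfying (7). Assume that for some $p>1$, condition (4) holds and the random matrices $\Pi_k$ satisfy*

$$\limsup_{k\to\infty}\,k^p\,\mathbf E\{\|\Pi_k-\Pi\|^{2p}\}<\infty.$$

*Then with probability 1, for every $x_0$, we have $\Pi_kx_k\to x^*$.*

*Proof.* Let $a$ be as in the preceding proof. With probability 1, we have $x_k=O(k^a)$ and $d(x_k)\to0$. The argument used for $\epsilon_k$ also gives $\|\Pi_k-\Pi\|=o(k^{-a})$. The solution nearest to $x_k$ is $x^*+(I-\Pi)x_k$, so $\|\Pi x_k-x^*\|=d(x_k)$. Hence

$$\|\Pi_kx_k-x^*\|\le d(x_k)+\|\Pi_k-\Pi\|\,\|x_k\|\to0.\qquad\square$$

## 4. Examples of divergence

We now show that Prop. 2 fails if we allow $p=1$ or omit the lower bound in (7). In both examples we take

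$$n=1,\qquad A=b=0,\qquad\beta=1,\qquad x_0=0,\qquad b_k=(k+2)^{-1/2}.$$

The residual $Ax_k-b$ is identically zero, and it is $A_kx_k-b_k$ that fails to converge to zero. Since $b_k\to0$, it suffices to show that $A_kx_k\not\to0$.

**Example 1 (The Case $p=1$).** Let $\Sigma=1$ and $\alpha_k=b_k/\log(k+2)$, so that $\sum_k\alpha_k^2<\infty$ and $\sum_k\alpha_kb_k=\infty$. Choose positive integers $N_1,N_2,\ldots$ with

$$N_{j+1}\ge2N_j,\qquad\sum_{t<N_j}\alpha_tb_t\ge j.$$

Let $\tau_j$ be uniformly distributed on $\{N_j,\ldots,2N_j-1\}$. Set $A_k=\alpha_k+1/j$ if $k=\tau_j$ for some $j$, and $A_k=\alpha_k$ otherwise.

On every sample path we have $\sum_kA_k^2<\infty$, so $A_k\to0$ and $c=\prod_k(1+A_k^2)^{-1}>0$. Also $\mathbf E\{A_k^2\}\le2\alpha_k^2+4/k$ for $k\ge1$, so (4) holds with $p=1$. Since $0\le G_k\le A_k$, the same convergence and moment properties hold for $G_k$.

Iteration (1) reads $x_{k+1}=(x_k+A_kb_k)/(1+A_k^2)$, which gives $x_k\ge c\sum_{t<k}\alpha_tb_t$. At $k=\tau_j$ we thus have $x_k\ge cj$ and $A_kx_k\ge c$, for every $j$.

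**Example 2 (Weights Without a Lower Bound).** Let $A_k=b_k$ if $k$ is a power of 2, and $A_k=b_k^4$ otherwise. Then $0<A_k<1$ and $\sum_kA_k<\infty$, so $c=\prod_k(1-A_k)>0$. Condition (4) holds for every $p>0$. Let

$$\Sigma_k=A_k(1-A_k)\in(0,1/4].$$

Then $G_k=A_k/(A_k^2+\Sigma_k)=1$, and the iteration is $x_{k+1}=(1-A_k)x_k+b_k$. Hence $x_k\ge c\sum_{t<k}b_t\ge ckb_k$. Along the powers of 2, we obtain $A_kx_k\ge ck/(k+2)\to c$.

The time-varying result in [WB13, Prop. 11] is stated with only the upper bound in (7). Example 2 satisfies that bound, as well as Assumptions 2 and 5 of [WB13] with $G=1$. That statement therefore needs an additional hypothesis, and Props. 2 and 3 show that the lower bound in (7) suffices. The theorem for fixed $\Sigma$ is not affected.

## 5. Concluding remarks

For a consistent system and a fixed positive definite weight matrix, we have derived the convergence of the residuals of iteration (1) from inequality (5) and the pathwise condition $\epsilon_kR_k\to0$. The hypothesis $p>2$ of Wang and Bertsekas gives this condition at once, through the estimate $\epsilon_k=o(k^{-1/4})$. One further series estimate gives it for all $p>1$, and Example 1 shows that this range cannot be extended to $p=1$.
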